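# Nonexpansive retracts that are not sunny: exact regularization, selection and reflexivity

Claude

*Autonomous unpublished manuscript*

The selection property of Tikhonov regularization is studied for fixed-point problems in real Banach spaces. The space $c$, with its usual norm or with a suitable equivalent $C^\infty$ norm, is shown to have a bounded convex nonexpansive retract that is not sunny. A Banach space is proved to be reflexive iff, for every equivalent norm, all its polyhedral nonexpansive retracts are sunny. In the counterexamples there is an open set of anchors for which the regularized solutions have no weak cluster point, whichever well-posed nonexpansive mapping describes the solution set. Fréchet smooth counterexamples, defined on a convex body, are obtained by renorming any nonreflexive space that admits a norm with locally uniformly rotund dual.

*Keywords:* conditioning, exact regularization, fixed-point, reflexivity, renorming, sunny nonexpansive retraction, well-posed.

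*AMS subject classification:* 47H09, 47J25, 46B03, 46B10, 65J20.

## 1 Introduction

Let $T$ be a nonexpansive self mapping of a closed convex subset $C$ of a Banach space, with $S:=\operatorname{Fix}T\ne\emptyset$. For an anchor $x\in C$ and $0<r\le1$, Lemaire [8] defines the regularized solution $x_r=R_r^Tx$ by
$$x_r=T((1-r)x_r+rx).$$
Up to $O(r)$, this is the curve of Browder [1] and Halpern [4]. In a Hilbert space it tends to $\operatorname{proj}_Sx$, and under constant conditioning it lies in $S$ for small $r$ ([8], sections 6 and 7). Lemaire also obtains convergence of an iteration method from well-posedness in an arbitrary Banach space. One may therefore ask whether conditioning can replace geometry for regularization as well.

In a Banach space the projection is replaced by a *sunny* nonexpansive retraction $R$, that is, one with $R(Rx+s(x-Rx))=Rx$ whenever $s\ge0$ and the argument lies in $C$. A nonexpansive retract is called sunny if it admits such a retraction. In uniformly smooth spaces the curve converges and its limit is the sunny retraction (Reich [12]). The same holds in reflexive spaces with a uniformly Gâteaux differentiable norm and the fixed-point property ([12, 13]). The last hypothesis is automatic according to the preprint [10], which we do not use.

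The best conditioned mappings are the retractions. So the question above contains an older one: *is every nonexpansive retract sunny?* Bruck [2] proved this in 1973 for uniformly smooth spaces; see also [11] and the survey [7]. We know of no published counterexample. We prove the following.

* The answer is negative in $c$ and in $C[0,1]$ with their usual norms, and in a $C^\infty$ renorming of $c$ (section 3).
* Every nonreflexive Banach space has an equivalent norm for which an intersection of four half-spaces is a nonexpansive retract of the whole space and is not sunny. No polyhedron does this in a reflexive space. This characterizes reflexivity (Theorem 5.1).
* If the nonreflexive space admits a norm with locally uniformly rotund dual, there is a counterexample with a Fréchet differentiable norm, the retraction being defined on a convex body (Theorem 6.1).

The failure belongs to the solution set itself. For the anchors concerned, regularization diverges for *every* nonexpansive mapping with that set of fixed points. We make no claim about arbitrary retracts of reflexive spaces.

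Divergent regularized curves are known for the supremum norm ([14]), but divergence for one mapping does not exclude a sunny retraction. The device of a curve that follows different directions on successive scales is borrowed from Kohlberg and Neyman [6]. The thresholding in section 3 and the averaging over translations in section 5 are akin to arguments of Lindenstrauss [9].

Section 2 isolates an obstruction to selection, and section 3 gives the explicit examples. Section 4 contains the renorming, which is applied to reflexivity in section 5 and to smooth norms in section 6. Section 7 transfers the results to the diagonal iteration.

## 2 Selection

Throughout, $X$ is a real Banach space, $C\subset X$ is closed and convex, and $B_Y$ is the closed unit ball of $Y$. Limits and cluster points of curves are taken as $r\to0$. Differentiability of a norm is meant away from the origin.

As in [8], $T$ is *well-posed* if $S:=\operatorname{Fix}T\neq\emptyset$ and $z_n-Tz_n\to0$ implies $d(z_n,S)\to0$. It is *$\delta$-constant conditioned* if $\|z-Tz\|<\delta$ implies $Tz\in S$. A nonexpansive retraction $P$ onto $S$ has both properties, for every $\delta$. Its regularization is exact: $R_r^Px\in S$ for all $r$ and $x$.

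We say that $x$ **selects** $p\in S$ if
$$\forall y\in S,\ \forall s\ge0,\qquad \|p-y\|\le\|p-y+s(x-p)\|.\tag{1}$$
This is the orthogonality condition of [2]. For a closed convex subset of a Hilbert space it means $p=\operatorname{proj}_Sx$.

For nonexpansive $T$ with $\operatorname{Fix}T=S$, the regularized solution satisfies
$$\forall y\in S,\ \forall s\ge r,\qquad \|x_r-y\|\le\|x_r-y+s(x-x_r)\|.\tag{2}$$
Indeed, the case $s=r$ is nonexpansiveness, and convexity in $s$ gives the rest. The case $s=1$ shows that the curve is bounded. Hence $\|x_r-Tx_r\|\le r\|x-x_r\|\to0$.

**Proposition 2.1** *Let $\emptyset\ne S\subset C$ and $x\in C$. Then $x$ selects a point of $S$ in each of the following cases.*

(i) *$S$ is a sunny nonexpansive retract of $C$.*

(ii) *$S=\operatorname{Fix}T$ with $T:C\to C$ nonexpansive, and $R_r^Tx$ has a norm cluster point.*

(iii) *$S=A^{-1}(0)$, where $A$ is $m$-accretive and constant conditioned: for some $\delta>0$, $v\in Au$ and $\|v\|<\delta$ imply $u\in S$.*

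Proof. (i) Take $p:=Rx$. Nonexpansiveness gives (1) for $s\le1$, and convexity gives it for $s>1$.

(ii) A norm cluster point is fixed by $T$. Pass to the limit in (2).

(iii) Write $x=u+\lambda v$ with $v\in Au$ and $\lambda>0$. Accretivity gives $\|u-y\|\le\|u-y+s(x-u)\|$ for $y\in S$ and $s\ge0$. With $s=1$ we get $\lambda\|v\|\le2\|x-y\|$. So $u\in S$ for large $\lambda$. □

Call a closed convex set $S$ **flat** if $B_Y\subset S\subset Y$ for some closed subspace $Y$. Let $D(Y)\subset X^\star$ be the set of Fréchet derivatives of the norm of $X$ at those points of $Y$ where this derivative exists. Call $x\in X$ **obstructed** if no $q\in Y$ satisfies
$$\forall\varphi\in D(Y),\qquad\varphi(q)=\varphi(x).$$

**Proposition 2.2** *Let $S\subset C$ be flat, $x\in C$, $\|x\|<1$ and $\varphi\in D(Y)$.*

(i) *If $x$ selects $p$, then $\varphi(p)=\varphi(x)$.*

(ii) *If $T:C\to C$ is nonexpansive and well-posed with $\operatorname{Fix}T=S$, then $\varphi(R_r^Tx)\to\varphi(x)$, and all weak cluster points of the curve lie in $S$.*

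*Consequently, if $x$ is obstructed, it selects no point of $S$, and the curves in* (ii) *have no weak cluster point.*

Proof. Put $z_r:=p$ in case (i) and $z_r:=R_r^Tx$ in case (ii). In both cases $z_r$ satisfies (2) and $d(z_r,S)\to0$. As $d(\cdot,S)$ is weakly lower semicontinuous, weak cluster points lie in $S$. Taking $y=0$ and $s=1$ gives $\|z_r\|\le\|x\|$.

Let $\varphi$ be the derivative at $u\in Y$. By homogeneity we may assume $0<\|u\|<1-\|x\|$. Choose $p_r\in S$ with $z_r-p_r\to0$. For small $r$ we have $p_r-u\in B_Y\subset S$. So (2) yields, for fixed $s>0$ and small $r$,
$$\|u\|-2\|z_r-p_r\|\le\|u+s(x-z_r)\|\le\|u\|+s\varphi(x-z_r)+s\,\omega(s).$$
Here $\omega(s)\to0$ as $s\to0$, and $\omega$ does not depend on $r$ because $\|x-z_r\|\le2$. Letting $r\to0$ and then $s\to0$ gives $\liminf\varphi(x-z_r)\ge0$. The same argument applies to $-u$ and $-\varphi$. □

## 3 Exact regularization without selection

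We group the coordinates of $u\in c$ in pairs, $u=((\alpha_n,\beta_n))_{n\ge1}$, and write $\ell(u)$ for the common limit of $\alpha_n$ and $\beta_n$. With $\delta_n:=2^{-n}$, put
$$Y:=\{((w_n,-(1-\delta_n)w_n))_n;\ w\in c_0\},\qquad S:=\{u\in Y;\ \|u\|_\infty\le1\}.$$

**Theorem 3.1** *The following holds for the supremum norm of $c$, and also for some equivalent $C^\infty$ norms arbitrarily close to it. The set $S$ is a flat nonexpansive retract of $c$, and every $x$ with $\ell(x)\ne0$ is obstructed. In particular, $S$ is not sunny.*

Proof. *The supremum norm.* Let $p_n(\alpha,\beta)$ be the median of the three numbers
$$0,\qquad\min\{\alpha,\delta_n-\beta\},\qquad\max\{\alpha,-\delta_n-\beta\},$$
truncated to $[-1,1]$. This function is $1$-Lipschitz for the maximum norm of $\mathbb R^2$. Define $Pu$ as the sequence whose $n$-th pair is $p_n(\alpha_n,\beta_n)\,(1,-(1-\delta_n))$.

For $u\in c$ the three numbers tend to $0$, $-|\ell(u)|$ and $|\ell(u)|$. Their median tends to $0$, so $Pu\in S$. For $u\in S$,
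$$\delta_n-\beta_n=\alpha_n+\delta_n(1-\alpha_n)\ge\alpha_n,\qquad-\delta_n-\beta_n=\alpha_n-\delta_n(1+\alpha_n)\le\alpha_n,$$
so $p_n(\alpha_n,\beta_n)=\alpha_n$. Thus $P$ is a nonexpansive retraction of $c$ onto $S$.

Let $e^n\in Y$ have $n$-th pair $(1,-(1-\delta_n))$ and all other pairs zero. Near $e^n$ the norm equals the coordinate $\alpha_n$. Hence all the functionals $\alpha_n$ belong to $D(Y)$. They tend to $0$ on $Y$ and to $\ell(x)$ at $x$. So $x$ is obstructed when $\ell(x)\neq0$.

*A smooth norm.* We adapt the usual smoothing of $c_0$ (see [3]). Fix $0<\theta<1$. Let $\chi$ be an even convex $C^\infty$ function vanishing exactly on $[-\theta,\theta]$, with $\chi(1)=1$. By rounding the corners of the square, choose $C^\infty$ norms $\nu_n$ on $\mathbb R^2$ such that
$$\|\cdot\|_\infty\le\nu_n\le\theta^{-1}\|\cdot\|_\infty,\qquad \nu_n(\alpha,\beta)=\alpha\ \text{ near }(1,-(1-\delta_n)).$$
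Let $\|\cdot\|$ be the gauge of the symmetric convex set $\{\Phi\le1\}$, where
$$\Phi(u):=\chi(\theta^{-3}\ell(u))+\sum_n\chi(\nu_n(\alpha_n,\beta_n)).$$
Then $\|u\|_\infty\le\|u\|\le\theta^{-4}\|u\|_\infty$. In particular $S$ is still flat.

If $\Phi(u)\le1$, then $|\ell(u)|\le\theta^3$, so $\limsup\nu_n(\alpha_n,\beta_n)\le\theta^2<\theta$. Near such a point, $\Phi$ is therefore a finite sum of $C^\infty$ functions. On $\{\Phi=1\}$, convexity gives $\Phi'(u)u\ge1$. By the implicit function theorem the norm is $C^\infty$.

We have $\ell(Pu-Pu')=0$. Moreover, the $\nu_n$-norm of the $n$-th pair of $Pu-Pu'$ is
$$|p_n(\alpha_n,\beta_n)-p_n(\alpha_n',\beta_n')|\le\nu_n(\alpha_n-\alpha_n',\beta_n-\beta_n').$$
Thus $\Phi(\lambda(Pu-Pu'))\le\Phi(\lambda(u-u'))$ for all $\lambda>0$, and $P$ is still nonexpansive. Near $e^n$ we have $\Phi(u)=\chi(\alpha_n)$, so the norm again equals $\alpha_n$. The same anchors are therefore obstructed.

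For both norms, Propositions 2.1 (i) and 2.2 show that $S$ is not sunny. □

**Corollary 3.1** *For every infinite compact metric space $K$, the space $C(K)$ with its usual norm has a bounded convex nonexpansive retract that is not sunny.*

Proof. Take distinct points $k_j$ converging to a point different from all of them. Take continuous functions $\psi_j:K\to[0,1]$ with disjoint supports and $\psi_j(k_j)=1$. Then
$$Eu:=\ell(u)+\sum_j(u_j-\ell(u))\psi_j$$
defines a linear isometry of $c$ into $C(K)$, with the norm-one left inverse $\rho v:=(v(k_j))_j$. So $EP\rho$ is a nonexpansive retraction onto $E(S)$. Finally, $Ex$ selects $Ep$ iff $x$ selects $p$. □

**Remark 3.1** In a Hilbert space, every nonempty closed convex set is the solution set of a constant conditioned inclusion, given by its normal cone. By Proposition 2.1 (iii), the set $S$ above is the solution set of a constant conditioned fixed-point problem but of no constant conditioned $m$-accretive inclusion.

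## 4 Renorming

We now prescribe the mapping first and adapt the norm to it. The data are:

* a Banach space $(Y,|\cdot|)$;
* a sequence $\{y_n\}$ in $B_Y$;
* a linear projection $\Pi$ of $Y$ with $|k|=|\Pi k|+|k-\Pi k|$ for all $k$ (the identity is allowed).

We identify $Y$ with the hyperplane $\{0\}\times Y$ of $\mathbb R\times Y$. Put $\tau_n:=1/n!$ and
$$\gamma(t):=y_n\ \text{ if }\tau_{n+1}<|t|\le\tau_n,\qquad\gamma(t):=y_1\ \text{ if }|t|>1,\qquad\Gamma(t):=\int_0^t\gamma.$$
On $\Omega:=\{(t,h)\in\mathbb R\times Y;\ |\Pi h|\le1\}$ define
$$F(t,h):=h-\min\{t^2,1\}\,\Pi h+\Gamma(t)\in Y,$$
and on $\mathbb R\times Y$ define
$$N(s,k):=\sup_{0<t\le1}\Big(|k-t^2\Pi k+s\gamma(t)|+2t|s|\Big).\tag{3}$$
At height $t$, the mapping $F$ projects onto $Y$ in a direction determined by $\gamma(t)$ and contracts by the amount $t^2$. This contraction removes every individual $y_n$ from the derivative of $N$ at suitable points of $Y$, so that only their limit behaviour remains.

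**Lemma 4.1** *$N$ is an equivalent norm on $\mathbb R\times Y$, $N(0,k)=|k|$, and $F$ is $N$-nonexpansive on $\Omega$.*

Proof. $N$ is a supremum of seminorms. Since $|k-t^2\Pi k|=|k|-t^2|\Pi k|$ for $0\le t\le1$, we have
$$\max\{2|s|,\ |k|-|s|\}\le N(s,k)\le|k|+3|s|.$$
This proves the first two assertions.

Let $z,z'\in\Omega$ and $(s,k):=z'-z$. If $s=0$, then $|F(z')-F(z)|\le|k|$. Otherwise write $(t,h):=z+\lambda(s,k)$ for $0\le\lambda\le1$. The continuous function $\lambda\mapsto F(t,h)$ is differentiable outside a countable set. Its derivative is
$$k-t^2\Pi k+s\gamma(t)-2ts\,\Pi h\quad\text{if }|t|<1,\qquad k-\Pi k+sy_1\quad\text{if }|t|>1.$$
As $\gamma$ is even and $|\Pi h|\le1$, both expressions have norm at most $N(s,k)$. The mean value inequality concludes. □

**Lemma 4.2** *Let $u\in Y$ with $\Pi u\ne0$. Assume that $|\cdot|$ has a Fréchet derivative $f$ at $u$ and that $L:=\lim f(y_n)$ exists. Then $N$ is Fréchet differentiable at $(0,u)$, with derivative $(s,k)\mapsto sL+f(k)$.*

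Proof. Put $\rho:=|s|+|k|$ and $M:=|u|+sL+f(k)$. Note that $M\ge|u|-\rho$. Let $E_t$ be the expression under the supremum in (3) for the vector $(s,u+k)$. Applying $f$ and letting $t\to0$ gives $N(s,u+k)\ge M$.

Let $0<\varepsilon<1$. Choose $\delta>0$ such that $|u+v|\le|u|+f(v)+\varepsilon|v|$ for $|v|\le\delta$. Then choose $0<\eta\le\varepsilon$ such that
$$\eta^2|\Pi u|\le\delta/2,\qquad|f(\gamma(t))-L|\le\varepsilon\ \text{ for }0<t<\eta.$$
Assume $\rho\le\min\{\delta/2,\ \eta^2|\Pi u|/4\}$.

For $t\ge\eta$,
$$E_t\le|u|-\eta^2|\Pi u|+3\rho\le|u|-\rho\le M.$$

For $t<\eta$, put $w:=k-t^2\Pi k+s\gamma(t)$. Then $|w|\le\rho$ and $f(w)\le f(k)+sL+2\varepsilon\rho$. From $|f|=1$ and $f(u)=|\Pi u|+|u-\Pi u|$ we get $f(\Pi u)=|\Pi u|$. Hence
$$E_t=|u-t^2\Pi u+w|+2t|s|\le|u|-(1-\varepsilon)t^2|\Pi u|+f(w)+3\varepsilon\rho\le M+5\varepsilon\rho.$$
So $M\le N(s,u+k)\le M+5\varepsilon\rho$. □

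## 5 Selection and reflexivity

A *polyhedron* is a nonempty intersection of finitely many closed half-spaces.

**Proposition 5.1** *Let $X$ be nonreflexive. There are an equivalent norm, a closed hyperplane $Y$, and an intersection $S$ of four closed half-spaces with $B_Y\subset S\subset Y$, such that $S$ is a nonexpansive retract of $X$ and every $x\notin Y$ is obstructed.*

*Thus $S$ is not sunny. Moreover, let $x\notin Y$, $\|x\|<1$, and let $T:X\to X$ be nonexpansive with $\operatorname{Fix}T=S$. Then $R_r^Tx$ has no norm cluster point, and it has no weak cluster point if $T$ is well-posed.*

Proof. Up to isomorphism, $X=\mathbb R\times\mathbb R\times Z$ with $(Z,\|\cdot\|_Z)$ nonreflexive. By James's criterion [5], there are a sequence $\{z_n\}$ in $B_Z$ and a bounded sequence $\{f_m\}$ in $Z^\star$ with
$$f_m(z_n)=1\ \text{ if }m\le n,\qquad f_m(z_n)=0\ \text{ if }m>n.$$
A weak$^\star$ cluster point of $\{f_m\}$ vanishes at every $z_n$. Subtracting it, we may assume that $0$ is a weak$^\star$ cluster point of $\{f_m\}$.

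Give $Z$ the equivalent norm
$$|h|:=\max\Big\{\tfrac14\|h\|_Z,\ \sup_m|f_m(h)|\Big\},$$
for which $|z_n|=1$. Put $u_m:=z_m-z_{m-1}$, with $z_0:=0$. Then $\|u_m\|_Z\le2$, $f_m(u_m)=1$, and $f_j(u_m)=0$ for $j\ne m$. As $\{f_j\}$ is bounded, $|\cdot|$ coincides with $f_m$ near $u_m$.

Apply section 4 to $Y:=\mathbb R\times Z$, with
$$|(g,h)|:=|g|+|h|,\qquad\Pi(g,h):=(g,0),\qquad y_n:=(0,z_n).$$
The norm (3) on $X$ becomes
$$N(s,\sigma,k)=\sup_{0<t\le1}\big((1-t^2)|\sigma|+|k+s\gamma(t)|+2t|s|\big),$$
where $\gamma$ is regarded as $Z$-valued. It is nondecreasing in $|\sigma|$. So the mapping $\kappa:X\to\Omega$ that truncates the second coordinate to $[-1,1]$ is nonexpansive. By Lemma 4.1, $P:=F\circ\kappa$ is nonexpansive. It takes its values in
$$S:=\{0\}\times[-1,1]\times Z$$
and is the identity there.

By Lemma 4.2 at $u=(\pm1,u_m)$, the set $D(Y)$ contains the functionals
$$(s,\sigma,k)\mapsto s\pm\sigma+f_m(k).$$
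Suppose that they all agree at $x=(t,g,h)$ and at $q=(0,g',h')$. Adding the equations for the two signs gives $f_m(h'-h)=t$ for every $m$. Since $0$ is a weak$^\star$ cluster point of $\{f_m\}$, we get $t=0$. So every $x\notin Y$ is obstructed. The remaining assertions follow from Propositions 2.1 and 2.2. □

**Proposition 5.2** *Let $X$ be reflexive. Let $S$ be closed and convex, with $S+Z=S$ for some closed subspace $Z$ of finite codimension. If $S$ is a nonexpansive retract of $X$, then it is sunny.*

Proof. Give the set $\mathcal R$ of nonexpansive retractions of $X$ onto $S$ the topology of pointwise weak convergence. This set is nonempty and convex. It is compact by Tychonoff's theorem, because $\|Rx-y\|\le\|x-y\|$ for $y\in S$, the set $S$ is weakly closed, and the norm is weakly lower semicontinuous.

For $k\in Z$, the transformations $R\mapsto R(\cdot+k)-k$ are commuting continuous affine self mappings of $\mathcal R$. By the Markov–Kakutani theorem, their set $\mathcal R_0$ of common fixed points is nonempty. It is also compact and convex.

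For nets, we claim that
$$R_i\to R\ \text{ in }\mathcal R_0,\quad x_i\rightharpoonup x\quad\Longrightarrow\quad R_ix_i\rightharpoonup Rx.\tag{4}$$
Let $Q$ be a bounded finite rank projection with kernel $Z$. Then $R_ix_i=R_i(Qx_i)+x_i-Qx_i$. Moreover $\|R_i(Qx_i)-R_i(Qx)\|\le\|Qx_i-Qx\|\to0$. So $R_ix_i\rightharpoonup R(Qx)+x-Qx=Rx$.

For $0<\lambda<1$, the transformation $R\mapsto R\circ((1-\lambda)R+\lambda I)$ maps $\mathcal R_0$ into itself, and it is continuous by (4). By the Schauder–Tychonoff theorem it has a fixed point $U_\lambda$. Induction on $j$ gives
$$U_\lambda\big((1-\lambda^j)U_\lambda x+\lambda^jx\big)=U_\lambda x\qquad(x\in X,\ j\ge0).$$
Let $U$ be the limit of a subnet as $\lambda\to1$. Given $0<s\le1$, choose $j=j(\lambda)$ with $\lambda^j\to s$. Then (4) yields $U((1-s)Ux+sx)=Ux$. So $U$ is constant on every segment $[Ux,x]$.

Finally, let $s>1$, $p:=Ux$, $z:=p+s(x-p)$ and $p':=Uz$. For $\varepsilon:=1/s$, the retraction $U$ sends $p+\varepsilon(z-p)$ to $p$ and $p'+\varepsilon(z-p')$ to $p'$. Hence $\|p-p'\|\le(1-\varepsilon)\|p-p'\|$, and $p'=p$. □

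A polyhedron is invariant under translation by the common kernel of its defining functionals. The two propositions therefore give our main result.

**Theorem 5.1** *A real Banach space $X$ is reflexive iff, for every equivalent norm, every polyhedron that is a nonexpansive retract of $X$ is a sunny nonexpansive retract of $X$.*

## 6 Selection and smoothness

A dual norm is *locally uniformly rotund* (LUR) if
$$\tfrac12|f_0|^2+\tfrac12|f_j|^2-\big|\tfrac12(f_0+f_j)\big|^2\to0\quad\Longrightarrow\quad|f_j-f_0|\to0.$$
We use the following facts from [3].

* Reflexive spaces and spaces with separable dual have an equivalent norm with LUR dual.
* A norm with LUR dual is Fréchet differentiable. Separable subspaces then have separable duals, so bounded sequences have weakly Cauchy subsequences.
* (Šmulyan) A norm is Fréchet differentiable at $z\ne0$ iff every sequence $\{\varphi_j\}$ of the dual unit ball with $\varphi_j(z)\to\|z\|$ converges in norm.

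**Lemma 6.1** *Let $(Y,|\cdot|)$ have LUR dual. Let $N$ be an equivalent norm on $\mathbb R\times Y$ which equals $|\cdot|$ on $Y$ and is Fréchet differentiable at every nonzero point of $Y$. Then there is an equivalent Fréchet differentiable norm $N'\ge N$ with $N'=N$ on $Y$. The two norms have the same derivative at every nonzero point of $Y$.*

Proof. Let $K\subset\mathbb R\times Y^\star$ be the dual unit ball of $N$. Every $(b,f)\in K$ has $|f|\le1$. The set
$$K':=\{(b+\beta,f);\ (b,f)\in K,\ \beta^2+|f|^2\le1\}$$
is symmetric, convex, weak$^\star$ compact, and contains $K$. It is the dual unit ball of a norm $N'$ with $N(s,k)\le N'(s,k)\le N(s,k)+|s|$.

We apply Šmulyan's test at $(s,k)\ne0$. Let $(b_j+\beta_j,f_j)\in K'$ satisfy
$$s(b_j+\beta_j)+f_j(k)\to N'(s,k).$$

If $s=0$, then $|f_j|\to1$, so $\beta_j\to0$. The sequence $(b_j,f_j)$ converges by Šmulyan's test for $N$.

If $s\neq0$, we may assume $s>0$. Let $(b_0+\beta_0,f_0)\in K'$ attain $N'(s,k)$. Put
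$$A_j:=1-\tfrac12|f_0|^2-\tfrac12|f_j|^2,\qquad\Delta_j:=\tfrac12|f_0|^2+\tfrac12|f_j|^2-\big|\tfrac12(f_0+f_j)\big|^2.$$
These numbers are nonnegative and $A_j+\Delta_j\le1$. Hence
$$\sqrt{1-\big|\tfrac12(f_0+f_j)\big|^2}=\sqrt{A_j+\Delta_j}\ge\sqrt{A_j}+\tfrac12\Delta_j\ge\tfrac12(\beta_0+\beta_j)+\tfrac12\Delta_j.$$
Use the left-hand side as $\beta$ over the midpoint of $(b_0,f_0)$ and $(b_j,f_j)$. This gives a point of $K'$ whose value at $(s,k)$ is at least $N'(s,k)+s\Delta_j/2-o(1)$. So $\Delta_j\to0$, and $f_j\to f_0$ in norm. As $s\ne0$, the numbers $b_j+\beta_j$ converge too.

The last assertion holds because $N'-N$ attains its minimum on $Y$. □

**Theorem 6.1** *Let $X$ be infinite dimensional and admit an equivalent norm with LUR dual. There are an equivalent Fréchet differentiable norm, a closed hyperplane $Y$, a bounded closed convex neighbourhood $C$ of $0$, and a nonexpansive retraction $P$ of $C$ onto $S:=C\cap Y=B_Y$, with the following properties.*

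(i) *For every $x\in C\setminus S$, the curve $R_r^Px$ does not converge in norm.*

(ii) *If $X$ is not reflexive, every $x\notin Y$ is obstructed. In particular, $S$ is then not sunny.*

Proof. Let $Y$ be a quotient of $X$ by a line, for a norm with LUR dual. Then $Y^\star$ is a subspace of $X^\star$, so it is LUR, and $X$ is isomorphic to $\mathbb R\times Y$.

Choose a weakly Cauchy sequence $\{y_n\}$ in $B_Y$ that does not converge in norm. If $X$ is not reflexive, the Eberlein–Šmulyan theorem allows us to choose it without a weak limit. Put $L(f):=\lim f(y_n)$ for $f\in Y^\star$.

Apply section 4 with $\Pi:=I$. By Lemma 4.2, $N$ satisfies the hypotheses of Lemma 6.1. We equip $X$ with the resulting norm $N'$. On $C:=\{(t,h);\ |t|+|h|\le1\}$ put
$$P(t,h):=F(t,h)=(1-t^2)h+\Gamma(t).$$
Since $|\Gamma(t)|\le|t|$, this is a retraction onto $B_Y$. It is nonexpansive for $N$, hence for $N'$, because $N'\ge N$ with equality on $Y$.

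(i) For $x=(t,h)\in C$ with $t\ne0$, the equation defining $x_r$ can be written
$$x_r=h+\frac{\Gamma(rt)}r-rt^2\big((1-r)x_r+rh\big).$$
The last term has norm at most $r$. Moreover, $\Gamma$ is odd and $|\Gamma(\tau_n)/\tau_n-y_n|\le2/(n+1)$. Along $r=\tau_n/|t|$ we thus have $x_r=h+ty_n+o(1)$, which does not converge.

(ii) By Lemmas 4.2 and 6.1, $D(Y)$ contains $(s,k)\mapsto sL(f)+f(k)$ for every norm-attaining unit functional $f\in Y^\star$. Suppose that $x=(t,h)$, with $t\ne0$, is not obstructed. Then some $q\in Y$ satisfies $f((q-h)/t)=L(f)$ for all these $f$. They are dense in the dual sphere by the Bishop–Phelps theorem. So $y_n\rightharpoonup(q-h)/t$, a contradiction. □

For flat solution sets, this determines exactly when well-posedness and smoothness suffice.

**Corollary 6.1** *Let $X$ admit an equivalent norm with LUR dual. Consider all equivalent Fréchet differentiable norms, all well-posed nonexpansive mappings $T:C\to C$ with flat set of fixed points, and all anchors $x\in C$ with $\|x\|<1$.*

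(i) *The curve $R_r^Tx$ always converges weakly iff $X$ is reflexive.*

(ii) *It always converges in norm iff $X$ is finite dimensional.*

Proof. Necessity follows from Theorem 6.1 and Proposition 2.2.

Let $X$ be reflexive. The curve is bounded. By Proposition 2.2, any two weak cluster points $q,q'$ lie in $Y$ and satisfy $\varphi(q-q')=0$ for all $\varphi\in D(Y)$. If $q\ne q'$, the derivative of the norm at $q-q'$ contradicts this. So the curve converges weakly, and in finite dimension it converges in norm. □

## 7 Iteration and regularization

Coupling with the iteration method does not restore convergence. Consider the scheme of [8], section 8:
$$x_n\in C,\qquad\|x_n-T((1-r_n)x_{n-1}+r_nx)\|\le\epsilon_n,$$
where
$$0<r_n\le1,\qquad r_n\to0,\qquad\sum r_n=+\infty,\qquad\frac{\epsilon_n}{r_n}\to0,\qquad\Big|\frac1{r_n}-\frac1{r_{n-1}}\Big|\to0.$$
The tracking argument given there works in every Banach space.

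**Proposition 7.1** *Let $T:C\to C$ be nonexpansive with a fixed point. Then $\|x_n-R_{r_n}^Tx\|\to0$. If the curve $R_r^Tx$ has no weak cluster point, neither has $\{x_n\}$. If the curve does not converge in norm, neither does $\{x_n\}$.*

Proof. Write $w(r):=R_r^Tx$, and let $M$ bound $\|x-w(r)\|$. Nonexpansiveness gives
$$\|w(r)-w(r')\|\le(1-r')\|w(r)-w(r')\|+M|r-r'|,$$
that is,
$$\|w(r)-w(r')\|\le M\,|1-r/r'|.\tag{5}$$
Since $|1-r_n/r_{n-1}|=o(r_n)$, the numbers $a_n:=\|x_n-w(r_n)\|$ satisfy $a_n\le(1-r_n)a_{n-1}+o(r_n)$. As $\sum r_n=+\infty$, we get $a_n\to0$. This proves the first two assertions.

For small $r$, let $n$ be the first index with $r_n\le r$. Then $r_n\le r<r_{n-1}$, and $n\to\infty$ as $r\to0$. So $r_n/r\to1$, and (5) gives $\|w(r)-x_n\|\to0$. Convergence of $\{x_n\}$ would therefore imply convergence of the curve. □

**Corollary 7.1** *Let $S$ be the retract of Theorem 3.1, Proposition 5.1 or Theorem 6.1* (ii)*, and let $C$ be the domain of the retraction. Let $x\in C$ be obstructed, with $\|x\|<1$. Then, for every well-posed nonexpansive $T:C\to C$ with $\operatorname{Fix}T=S$, the sequence $\{x_n\}$ is bounded and has no weak cluster point.*
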